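\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{A short proof of the continuum time limit of the Minority Game\\ at finite learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a direct proof of the Langevin description of the Minority Game proposed by Marsili and Challet, including the replacement of the noise strength by the volatility, which they left unproved. For bounded learning rates, initial scores independent of the strategies and bounded rescaled times, the game and the Langevin equation have asymptotically the same volatility, predictability and empirical distribution of scores. The noise strength is the self-consistent volatility at the current time. The proof compares two generators and needs no mean field equations. We also show that {\em i)} the frequencies of play minimize the predictability in every finite game, and {\em ii)} for two strategies, a common learning rate and constant volatility, the unfrozen agents of the Langevin equation converge to the predicted Gibbs distribution whenever it is normalizable.
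\end{abstract}

\maketitle

\section{Introduction}

The Minority Game (MG) \cite{CZ} is one of the simplest models of competition among adaptive agents with quenched random strategies. Much of its theory begins by replacing the discrete game with differential equations, which were deterministic in Ref.~\cite{CMZ} and stochastic in Ref.~\cite{GMS}. Marsili and Challet \cite{MC} brought the two views together. Their central result is a Langevin equation for the scores, whose noise covariance is the overlap matrix of the strategies times a single number, set by the volatility $\sigma^2$. They deduced from it that the stationary state minimizes the predictability $H$, and they found the stationary distribution.

Their derivation applies the central limit theorem to blocks of rounds. It then replaces the second moment of the attendance, given the information pattern, by $\sigma^2$, a step which they state they could not prove. Coolen and Heimel \cite{CH} objected that the resulting diffusion matrix is incomplete, and that Gaussian fluctuations of each score do not justify a diffusion equation for all scores together. They solved the game with two strategies by a saddle point evaluation of a generating functional.

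We know of no complete proof of the Langevin description. The closest rigorous work concerns stochastic gradient descent. Paquette {\em et al.} \cite{PPAP} prove an analogous statement for linear drift and quadratic observables. For nonlinear drift, Refs.~\cite{FW,NI} discretize time, reduce the dynamics to approximate message passing, and solve a fixed point problem for correlation and response kernels.

Here we show that the MG needs none of this machinery. Run the Langevin equation and regard the expected final value of an observable as a function of the starting point. By symmetry and concentration of measure, this function has nearly the same curvature along nearly all the directions in which the game can jump. So only the total second moment of the jumps matters, and this total is the volatility. We prove the following.
\begin{enumerate}
\item The game and the Langevin equation agree, for a large number of agents, on the volatility, the predictability and the empirical distribution of scores at finitely many rescaled times. This holds for any number of strategies and in both phases. Learning rates are finite, as in the derivation of Ref.~\cite{MC}, and uniformly bounded. Initial scores do not depend on the strategies. The parameter $\sigma^2$ is the current volatility, so the transient is included.
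\item In every finite game, and in the Langevin equation, the frequencies of play approach the minimizers of $H$.
\item For two strategies, a common learning rate and constant $\sigma^2$, the unfrozen agents of the Langevin equation converge to the distribution found in Ref.~\cite{MC}, whenever it is normalizable.
\end{enumerate}

The comparison of generators follows Lindeberg's method \cite{Lind}. Our moment estimate is a cavity argument \cite{MPV}; a leave-one-out estimate has a similar role in Ref.~\cite{FW}. Beyond ordinary stochastic calculus we use four general facts of probability, (F1)--(F4), which are stated in Appendix~\ref{app:facts}.

\section{The Model}

There are $N$ agents, each with $S\ge2$ strategies, and $P=\alpha N$ patterns. The disorder consists of independent uniform signs $a^\mu_{s,i}$. Given scores $u\in\mathbb R^{NS}$, let
\begin{equation}
\pi_{s,i}(u)=\frac{e^{\Gamma_iu_{s,i}}}{\sum_re^{\Gamma_iu_{r,i}}},
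\end{equation}
where $\Gamma_i>0$ is the learning rate of agent $i$. In round $t$ a pattern $\mu$ is drawn uniformly, and the agents independently choose strategies $s_i$ with probabilities $\pi(U(t))$. Then
\begin{equation}
A=\sum_ia^\mu_{s_i,i},\qquad U_{s,i}(t+1)=U_{s,i}(t)-a^\mu_{s,i}A/P.
\end{equation}
An overline denotes the average over $\mu$. We write $\avg{\cdot}$ for an average over the dynamics at fixed disorder, and $\avg{\cdot|\mu}_u$ for an average over one round with pattern $\mu$ and scores $u$.

Let $B$ be the $NS\times P$ matrix with columns $b^\mu=a^\mu/\sqrt P$, and put $J=BB^\top$ and $x=A/\sqrt P$. A round is then the jump
\begin{equation}
u\to u-x\,b^\mu,\qquad \avg{x|\mu}_u=b^\mu\cdot\pi(u).
\end{equation}
The predictability of mixed strategies $f$ and the volatility at scores $u$ are
\begin{equation}
H(f)=|B^\top f|^2,\qquad
V(u)=\sum_\mu\avg{x^2|\mu}_u=H(\pi(u))+\sum_i(1-\pi_i\cdot J_{ii}\pi_i).
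\label{V}
\end{equation}
A single index $i$ selects the block of agent $i$, and ``block diagonal'' always refers to these $S\times S$ blocks. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\HS$ for the Euclidean, operator and Hilbert--Schmidt norms.

\section{The continuum time limit}

In this section $S$ is fixed, $N\to\infty$, the ratio $\alpha$ stays in a compact subset of $(0,\infty)$, and the $\Gamma_i$ are uniformly bounded. The initial scores $U(0)$ are arbitrary but deterministic. In the time $\tau=t/P$, the Langevin equation is
\begin{equation}
dv=-J\pi(v)\,d\tau+\frac{\sigma(\tau)}{\sqrt P}\,B\,dW,\qquad
\sigma^2(\tau)=\avg{V(v(\tau))},\qquad v(0)=U(0),
\label{lang}
\end{equation}
where $W$ is a Brownian motion in $\mathbb R^P$. In components this is the equation of Ref.~\cite{MC},
\begin{equation}
\frac{dv_{s,i}}{d\tau}=-\ovl{a_{s,i}\avg{A}_v}+\eta_{s,i},\qquad
\avg{\eta_{s,i}(\tau)\eta_{r,j}(\tau')}=\frac{\sigma^2(\tau)}{\alpha N}\,\ovl{a_{s,i}a_{r,j}}\,\delta(\tau-\tau').
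\end{equation}
We compare it with the game on the {\em observables}
\begin{equation}
\phi(u)=\gamma H(\pi(u))+\sum_i\varphi_i(u_i),\qquad\gamma\in\{0,1\}.
\label{obs}
\end{equation}
The $\varphi_i$ are smooth functions, possibly depending on the disorder, whose first and second derivatives are bounded by a fixed constant. By Eq.~(\ref{V}), $V$ is an observable.

The argument rests on two properties of the disorder:
\begin{enumerate}
\item removing one pattern hardly changes the scores, so large jumps are rare;
\item permuting the patterns leaves $J$ unchanged, so the Langevin flow does not distinguish between them.
\end{enumerate}

We first fix some conventions. By (F1), there is a constant $K$ such that $\|B\|\le K$ with probability tending to one. We work on this event, and $\E$ denotes the expectation over all randomness with the indicator of this event inserted. Times range over a fixed bounded interval. Constants $C$ depend only on this interval and on the bounds above. In particular
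\[
|b^\mu|\le C,\qquad |\pi|\le\sqrt N,\qquad V\le CN,\qquad |\nabla\phi|\le C\sqrt N.
\]

Let $r_\mu(u)$ be the standard deviation of $A$ given $\mu$ and $u$. Then $r_\mu^2=\sum_i\cosh^{-2}h_i$, where $2h_i$ is the log-odds that agent $i$ plays $+1$, and agents with only one possible action are omitted. Each $h_i$ is a $C$-Lipschitz function of $u_i$. Hence $r_\mu$ is $C$-Lipschitz, and so is $\sqrt V=(|B^\top\pi|^2+\ovl{r^2})^{1/2}$.

This makes Eq.~(\ref{lang}) well posed. By Gronwall's inequality, solutions with the same noise and two prescribed functions $\sigma,\sigma'$ satisfy
\begin{equation}
\avg{|v(\tau)-v'(\tau)|^2}\le C\int_0^\tau(\sigma-\sigma')^2.
\label{stab}
\end{equation}
Picard iteration of $\sigma\mapsto\avg{V(v)}^{1/2}$ therefore gives a unique continuous $\sigma$.

Finally, as in Refs.~\cite{BLS,CH}, we play the rounds at the times of a Poisson process of rate $P$, and call the resulting process $u(\tau)$. Each pattern then occurs at rate one. We return to discrete time at the end.

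\subsection{Large jumps are rare}

Let $u'$ be the game in which the rounds with $\mu=1$ are skipped. It is independent of $b^1$, so $Y=b^1\cdot\pi(u')$ satisfies $\E Y^4\le3(N/P)^2$.

Couple $u$ and $u'$ by using the same times and patterns. In each round, generate both attendances as nondecreasing functions of one standard Gaussian variable $\zeta$. By (F3),
\begin{equation}
\big\|A-\avg{A|\mu}_u-r_\mu(u)\zeta\big\|_4\le C,
\label{quant}
\end{equation}
and likewise for $u'$. Here $\|\cdot\|_4$ is the $L^4$ norm over that round.

When $\mu$ occurs, $q=u-u'$ jumps by $-X_\mu b^\mu$, where $X_1=x$ and $X_\mu=x-x'$ for $\mu\ne1$. Put $Z=1+|q|+|Y|$. Equation~(\ref{quant}), the Lipschitz property of $r_\mu$ and $r_1\le\sqrt N$ give
\[
\|X_\mu\|_4\le\big|b^\mu\cdot[\pi(u)-\pi(u')]\big|+
\begin{cases}CZ/\sqrt P,&\mu\ne1,\\ CZ,&\mu=1.\end{cases}
\]
Since $\|B\|\le K$, it follows that $\sum_\mu\|X_\mu\|_4^2\le CZ^2$. Expanding $|q-X_\mu b^\mu|^4$, we find that the drift of $|q|^4$ is at most
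\[
4|q|^3\Big|\sum_\mu\avg{X_\mu}b^\mu\Big|
+C\sum_\mu\big(|q|^2\|X_\mu\|_4^2+\|X_\mu\|_4^4\big)\le CZ^4.
\]
As $q(0)=0$, Gronwall's inequality gives $\E Z^4\le C$, and so $\E\avg{x^4|1}_{u(\tau)}\le C$. The patterns are exchangeable, hence
\begin{equation}
\E\sum_\mu\avg{x^4|\mu}_{u(\tau)}\le CN.
\label{fourth}
\end{equation}

\subsection{Most patterns see the same curvature}
\label{sec:curv}

We measure the dependence of a quadratic form on the pattern by the seminorm
\[
\omega(M)=\min_{\kappa\in\mathbb R}\frac1P\sum_\mu|b^\mu\cdot Mb^\mu-\kappa|.
\]
A {\em word} of length $k$ is a product $\Lambda_0J\Lambda_1\cdots J\Lambda_k$, where the $\Lambda_j$ are block diagonal and $\|\Lambda_j\|\le1$. Let $\omega_k\le C^{k+1}$ be the maximum of $\omega$ over all such words. We claim that
\begin{equation}
\E\,\omega_k\to0\qquad\text{for every fixed }k.
\label{words}
\end{equation}

The best $\kappa$ is a median. So $\omega(M)$ is the maximum of
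\[
\psi=\frac1P\sum_\mu\chi_\mu\,b^\mu\cdot Mb^\mu
\]
over $\chi\in\{0,\pm1\}^P$ with $\sum_\mu\chi_\mu=0$. Fix $\chi$, the $\Lambda_j$ and $\delta>0$, and regard $\psi$ as a function of $B$. Exchange the columns with $\chi_\mu=1$ and those with $\chi_\mu=-1$. This preserves $J$, $\|B\|$ and the law of $B$, and it reverses the sign of $\psi$. The two events
\[
\{\|B\|\le K,\ \psi>\delta\},\qquad\{\|B\|\le K,\ \psi<-\delta\}
\]
therefore have the same probability.

These events are also far apart. Suppose that $B$ and $B'$ have norm at most $K$ and differ in $\Delta$ entries. Replacing the $2k+2$ factors $B$ or $B^\top$ one at a time gives
\[
|\psi(B)-\psi(B')|\le C_k\|B-B'\|_\HS/\sqrt P=2C_k\sqrt\Delta/P.
\]
The Hamming distance between the events is thus at least $(\delta P/C_k)^2$. There are $NSP$ signs, so by (F2) each event has probability at most $e^{-cN^2}$, with $c=c(k,\delta)>0$.

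On the other hand, there are at most $3^P$ choices of $\chi$. Rounding each block, $e^{O(N)}$ choices of the $\Lambda_j$ approximate all others to any fixed accuracy in operator norm. A union bound proves Eq.~(\ref{words}). Since $\omega_k$ is a maximum over all words, the $\Lambda_j$ may from now on depend on the disorder in any way.

Fix a final time $T$ and an observable $\phi$. Keeping the function $\sigma$ of Eq.~(\ref{lang}) fixed, define
\[
F(\tau,z)=\avg{\phi(v(T))\,|\,v(\tau)=z},\qquad
\partial_\mu=b^\mu\cdot\nabla,\qquad \kappa(\tau,z)=\ovl{\partial_\mu^2F}.
\]
The backward Kolmogorov equation reads
\begin{equation}
\partial_\tau F=J\pi(z)\cdot\nabla F-\tfrac12\sigma^2\kappa.
\label{back}
\end{equation}
The Jacobian $D_{\tau'\tau}=\partial v(\tau')/\partial v(\tau)$ solves $\partial_{\tau'}D=-J\Lambda D$, where $\Lambda=\nabla\pi(v(\tau'))$ is bounded, symmetric and block diagonal. Thus $\|D\|\le C$ and $|\nabla F|\le C\sqrt N$. Differentiating the flow once more gives
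\begin{equation}
\nabla^2F=\Big\langle D_{T\tau}^\top\,\nabla^2\phi(v(T))\,D_{T\tau}
-\int_\tau^TD_{\tau'\tau}^\top\Big[\sum_{s,i}\lambda_{s,i}(\tau')\nabla^2\pi_{s,i}(v(\tau'))\Big]D_{\tau'\tau}\,d\tau'\Big\rangle,
\label{hess}
\end{equation}
where $\lambda(\tau')=JD_{T\tau'}^\top\nabla\phi(v(T))$ has norm at most $C\sqrt N$. Also
\[
\nabla^2\phi=2\gamma\Lambda J\Lambda+2\gamma\sum_{s,i}(J\pi)_{s,i}\nabla^2\pi_{s,i}+\sum_i\nabla^2\varphi_i.
\]
Apart from $2\gamma\Lambda J\Lambda$, every matrix between $D^\top$ and $D$ is therefore block diagonal, with squared Hilbert--Schmidt norm at most $CN$. In particular $\|\nabla^2F\|_\HS^2\le CN$.

Remove from these matrices the blocks of norm greater than $R\ge1$. The removed part has trace norm at most $CN/R$, so it contributes at most $C/R$ to $\omega(\nabla^2F)$. In what remains, expand $D$ and $D^\top$ in their time ordered series. The result is a mixture of words, in which length $k$ has total weight at most $RC^{k+1}/k!$. Hence
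\[
\omega(\nabla^2F)\le\omega_*\equiv\inf_{R\ge1}\Big[\frac CR+R\sum_{k\ge0}\frac{C^{k+1}}{k!}\,\omega_k\Big],
\]
and $\E\omega_*\to0$ by Eq.~(\ref{words}) and dominated convergence. Replacing a median by the mean costs a factor of at most two. So, uniformly in $\tau$, $T$, $z$ and $\phi$,
\begin{equation}
\ovl{|\partial_\mu^2F-\kappa|}\le2\omega_*,\qquad \ovl{(\partial_\mu^2F)^2}\le C,\qquad|\kappa|\le C.
\label{iso}
\end{equation}

\subsection{From curvature to jumps}

Equation~(\ref{iso}) compares the patterns at one common point, whereas each jump runs along its own segment. A small Gaussian smoothing removes this difficulty. Fix $0<\eps<1$, let $g$ be a standard Gaussian vector in $\mathbb R^P$, and put
\[
G(\tau,u)=\avg{F(\tau,u+\eps Bg)}_g,\qquad
\kappa_\eps(\tau,u)=\avg{\kappa(\tau,u+\eps Bg)}_g.
\]
Choose any numbers $x_\mu$ with $|x_\mu|\le1/\eps$. Moving $u$ by $x_\mu b^\mu$ is the same as shifting $g_\mu$ by $x_\mu/\eps$. This in turn is the same as inserting in the average the weight
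\[
w_\mu=\exp\big(x_\mu g_\mu/\eps-x_\mu^2/2\eps^2\big).
\]
The weights are independent, with mean one and third moments at most $C_\eps$. We obtain
\[
\partial_\mu^2G(u+x_\mu b^\mu)-\kappa_\eps(u)
=\avg{(\partial_\mu^2F-\kappa)w_\mu}_g+\avg{\kappa\,(w_\mu-1)}_g,
\]
where $F$ and $\kappa$ are now evaluated at the same point $u+\eps Bg$ for all $\mu$.

Average the absolute values over $\mu$. The first term contributes at most $C_\eps\omega_*^{1/3}$, by Eq.~(\ref{iso}) and H\"older's inequality $\|Xw\|_1\le\|X\|_1^{1/3}\|X\|_2^{2/3}\|w\|_3$. The second contributes at most $C_\eps/\sqrt P$ by Bessel's inequality, since the $w_\mu-1$ are orthogonal. Put $\delta_N=\omega_*^{1/3}+N^{-1/2}$, so that $\E\delta_N\to0$. The $x_\mu$ were arbitrary, so Taylor's formula gives
\begin{equation}
\sum_\mu\sup_{|x|\le1/\eps}\big|G(u-xb^\mu)-G(u)+x\,\partial_\mu G(u)-\tfrac12\kappa_\eps(u)x^2\big|\le C_\eps N\delta_N.
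\label{taylor}
\end{equation}
The same shift applied to $\partial_\mu G$, with the Cauchy--Schwarz inequality, gives
\begin{equation}
\sum_\mu\sup_{|x|\le1/\eps}|G(u-xb^\mu)-G(u)|^2\le C_\eps\avg{|B^\top\nabla F|^2}_g\le C_\eps N.
\label{qv}
\end{equation}

\subsection{Comparison of the two dynamics}

Let $\tilde x=x$ if $|x|\le1/\eps$ and $\tilde x=0$ otherwise, and put $L(u)=\sum_\mu\avg{x^2-\tilde x^2|\mu}_u$. By Eq.~(\ref{fourth}), $\E L(u(\tau))\le C\eps^2N$. Subtract from $u(\tau)$ the compensated sum of its jumps with $|x|>1/\eps$, and call the result $\tilde u(\tau)$. We have subtracted a martingale, so $\tilde u$ still has mean drift $-J\pi(u)$. Its jumps are $-\tilde xb^\mu$, and
\[
\E|u-\tilde u|^2\le C\int_0^\tau\E L\le C\eps^2N.
\]
Consequently $z=\tilde u+\eps Bg$ satisfies $\E|z-u|\le C\eps\sqrt N$.

We follow $G(\tau,\tilde u(\tau))$ from $\tau=0$ to $\tau=T$. Its end values are within $C\eps N$, in mean, of $\avg{\phi(v(T))}$ and $\phi(u(T))$ respectively. Its martingale part has variance at most $C_\eps N$, by Eq.~(\ref{qv}). By Eq.~(\ref{taylor}), its drift is within $C_\eps N\delta_N$ of
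\[
\partial_\tau G-J\pi(u)\cdot\nabla G+\tfrac12\kappa_\eps[V(u)-L(u)].
\]
By Eq.~(\ref{back}), this equals
\[
\big\langle\nabla F(z)\cdot J[\pi(z)-\pi(u)]\big\rangle_g+\tfrac12\kappa_\eps\big[V(u)-\sigma^2-L(u)\big].
\]
The first term has mean absolute value at most $C\eps N$, and $|\kappa_\eps|\le C$. Therefore
\begin{equation}
\E\big|\phi(u(T))-\avg{\phi(v(T))}\big|\le C\eps N+C_\eps N\,\E\delta_N
+C\int_0^T\E\big|V(u(\tau))-\sigma^2(\tau)\big|\,d\tau,
\label{main}
\end{equation}
where $C$ does not depend on $\eps$.

Take first $\phi=V$. The left side is then the integrand at time $T$, so Gronwall's inequality bounds it by $C\eps N+C_\eps N\E\delta_N$. By Eq.~(\ref{main}), a bound of the same form holds for every observable. Letting $N\to\infty$ and then $\eps\to0$ shows that the left side is $o(N)$.

It remains to remove the Poisson clock. One round changes $U$ by a vector with conditional mean of norm at most $C/\sqrt N$ and conditional mean square at most $C$. Hence $n$ rounds change it by at most $C(n+n^2/N)$ in mean square. The clock is independent of $U$ and has variance $PT$, so $\E|u(T)-U(\lfloor PT\rfloor)|^2\le C\sqrt N$. This changes $\phi$ by $O(N^{3/4})$ in mean. With the routine extension to several times in Appendix~\ref{app:times}, we have proved our main result.

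\begin{theorem}
\label{th:ctl}
Let $S$ be fixed, let $P/N$ stay in a compact subset of $(0,\infty)$, let the $\Gamma_i$ be uniformly bounded, and let $U(0)$ be deterministic. Let $v$ solve Eq.~(\ref{lang}). For every fixed $\tau\ge0$ and every observable (\ref{obs}),
\[
\frac1N\Big[\phi\big(U(\lfloor P\tau\rfloor)\big)-\avg{\phi(v(\tau))}\Big]\to0
\]
in probability as $N\to\infty$. The same holds for $\sum_i\varphi_i(u_i(\tau_1),\dots,u_i(\tau_n))$, with finitely many fixed times and the same bounds on the derivatives of the $\varphi_i$. In particular $V(U(\lfloor P\tau\rfloor))=\sigma^2(\tau)+o(N)$ in probability.
\end{theorem}

The theorem justifies the use made in Ref.~\cite{MC} of the approximation $\avg{A^2|\mu}\approx\sigma^2$, although that approximation fails pattern by pattern. At $u=0$, for example, $\avg{A^2|\mu}_u/N$ converges in law to $1+(\zeta^2-1)/S$. The diffusion matrix is indeed incomplete, as noted in Ref.~\cite{CH}, but the observables do not feel the missing part.

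Reference~\cite{MC} is concerned with the stationary state and takes $\sigma^2$ constant. In the transient the current value must be used, because the squared increment of every score is exactly $A^2/P^2$. On a bounded window where $\sigma^2(\tau)$ stays within $\delta N$ of a constant, Eq.~(\ref{stab}) shows that using the constant changes observables by at most $C\sqrt\delta\,N$ in mean.

\section{Stationary state}
\label{sec:ss}

The minimization of $H$ needs no continuum limit. In this section $N$, $P$, the strategies and $U(0)$ are arbitrary. In the game we also allow $\Gamma_i=\infty$, with ties broken independently. The argument is of the kind used in Blackwell's approachability theorem \cite{Black}; see Ref.~\cite{HiSa} for a deterministic counterpart.

Let $f^*$ minimize $H$ over mixed strategies. Then $x^*=B^\top f^*$ is the unique point of the convex set $\{B^\top f\}$ closest to the origin, so
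\begin{equation}
x^*\cdot(B^\top\pi-x^*)\ge0.
\label{proj}
\end{equation}
Write $U(t)=U(0)-Bc(t)$, where $c^\mu(t)$ is the sum of $x$ over past rounds with pattern $\mu$. The vector $\pi_i(U)$ maximizes $U_i\cdot f_i$ plus $1/\Gamma_i$ times the entropy of $f_i$. Hence
\begin{equation}
c\cdot(B^\top\pi-x^*)=(U(0)-U)\cdot(\pi-f^*)\le R_0\equiv\sum_i\Big[\frac{\log S}{\Gamma_i}+2\max_s|U_{s,i}(0)|\Big].
\label{regret}
\end{equation}

Put $\tau=t/P$, $\hat c=c-\tau x^*$ and $V_0=N(1+\|B\|^2)\ge V$. The increment of $\hat c$ in one round has mean $(B^\top\pi-x^*)/P$. Its mean square is at most $V_0/P$, by Eq.~(\ref{proj}). Equations~(\ref{proj}) and (\ref{regret}) give $\hat c\cdot(B^\top\pi-x^*)\le R_0$, and therefore
\[
\avg{|\hat c|^2}\le(2R_0+V_0)\tau.
\]
Let $f(\tau)$ be the time average of $\pi$ over the first $t$ rounds. Then $c-\tau B^\top f(\tau)$ is a martingale with mean square at most $V_0\tau$. We conclude that
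\begin{equation}
\avg{|B^\top f(\tau)-x^*|^2}\le4(R_0+V_0)/\tau.
\label{rate}
\end{equation}

The right side is summable along $\tau=n^2$, and $f$ changes by $O(1/n)$ between consecutive squares. So $B^\top f(\tau)\to x^*$ almost surely. By the strong law for martingales, $c/\tau\to x^*$ as well, and the actual frequencies of play differ from $f(\tau)$ by $o(1)$. For the Langevin equation with any bounded $\sigma$ we have $dc=B^\top\pi\,d\tau-\sigma\,dW/\sqrt P$, and It\^o's formula gives the same bounds with $V_0=\sup\sigma^2$.

\begin{theorem}
\label{th:H}
In every finite game with $0<\Gamma_i\le\infty$, and in the Langevin equation with finite $\Gamma_i$ and bounded $\sigma$, almost surely $H(f(\tau))\to\min H$, and the scores divided by $\tau$ converge to $-Jf^*$.
\end{theorem}

If $\|B\|$, the $1/\Gamma_i$ and the initial scores are bounded, the right side of Eq.~(\ref{rate}) is $O(N/\tau)$. In that case $H(f(\tau))/N$ converges in the game at a rate independent of $N$.

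\section{The case $S=2$}

We now consider the Langevin equation at fixed $N$, with $s=\pm$, $\Gamma_i=\Gamma<\infty$ and a constant $\sigma^2>0$. Its long time behavior was also studied, for asymmetric initial conditions, in Ref.~\cite{Ort}. In the variables of Ref.~\cite{MC},
\[
y_i=\Gamma\,\frac{v_{+,i}-v_{-,i}}2,\qquad
\xi_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}2,\qquad
m_i=f^*_{+,i}-f^*_{-,i},\qquad
\beta=\frac{2P}{\Gamma\sigma^2},
\]
and in the time $t=\Gamma\tau$, the drift of $y_i$ is
\[
\nu_i-\sum_j\ovl{\xi_i\xi_j}\,(\tanh y_j-m_j),\qquad
\nu_i=-\tfrac12\big[(Jf^*)_{+,i}-(Jf^*)_{-,i}\big].
\]
The noise covariance is $2\ovl{\xi_i\xi_j}/\beta$. Theorem~\ref{th:H} gives $y_i/t\to\nu_i$ almost surely.

Call agent $i$ {\em frozen} if $\nu_i\ne0$. Since $\partial H/\partial m_i=-2\nu_i$, such an agent has $m_i=\operatorname{sign}\nu_i$, and $\tanh y_i-m_i$ decays exponentially. From now on all vectors, and the matrix $Q=(\ovl{\xi_i\xi_j})$, are restricted to the unfrozen agents. Let $\mathcal Y$ be the range of $Q$, which is the span of the $\xi^\mu$, and put
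\[
E(y)=\sum_i(\log\cosh y_i-m_iy_i).
\]

The function $e^{-\beta E}$ is integrable on $y(0)+\mathcal Y$ exactly when some minimizer has $|m_i|<1$ for all unfrozen $i$. Indeed, the minimizers are the points of $m+\mathcal Y^\perp$ in the closed cube, and changing the minimizer only adds a constant to $E$ on $y(0)+\mathcal Y$. If one of them lies in the open cube, $E$ grows linearly. If none does, separation gives a nonzero $h\in\mathcal Y$ with $m\cdot h\ge\sum_i|h_i|$, and $E$ never increases along $h$.

Assume integrability, and write $y=y(0)+Q^{1/2}\theta$ with $\theta\in\mathcal Y$. Then
\[
d\theta=-\nabla_\theta E\,dt+\sqrt{2/\beta}\,dW+\rho(t)\,dt,
\]
where $W$ is a Brownian motion in $\mathcal Y$. The term $\rho$ comes from the frozen agents, and $\int_0^\infty|\rho|<\infty$ almost surely. If $\rho$ is switched off at time $t_0$, the law of the solution converges to the Gibbs distribution, by (F4). Because $E$ is convex, this solution stays within $\int_{t_0}^\infty|\rho|$ of $\theta$. Letting $t_0\to\infty$ gives the following.

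\begin{theorem}
\label{th:gibbs}
Consider the Langevin equation with $S=2$, a common finite $\Gamma$ and constant $\sigma^2>0$. The law of the unfrozen $y_i$ converges weakly to the distribution on $y(0)+\mathcal Y$ with density proportional to $e^{-\beta E(y)}$, whenever this density is integrable.
\end{theorem}

This is the distribution of Ref.~\cite{MC}, where $\sigma^2$ is then fixed by the condition $\sigma^2=\avg V$. Suppose that the vectors $(\xi_i^\mu)_\mu$ of the unfrozen agents are linearly independent, which is how that paper characterizes the phase $\alpha>\alpha_c$. Then $\mathcal Y$ is the whole space, so the distribution factorizes and does not depend on $y(0)$. Integration by parts gives $\avg{\tanh y_i}=m_i$, and hence
\[
\avg V=\min H+\sum_i\ovl{\xi_i^2}\,(1-m_i^2),
\]
which does not depend on $\Gamma$. Without linear independence, the support $y(0)+\mathcal Y$ retains a memory of the initial scores.

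\section{Conclusions}

The Langevin equation of Marsili and Challet follows from a fourth moment bound, the symmetry between patterns and one comparison of generators. The step they left open comes down to a count. The curvature of an observable depends on the trajectory through words with $O(N)$ parameters, while the disorder concentrates at speed $N^2$.

Theorem~\ref{th:ctl} takes $N\to\infty$ at fixed rescaled time and bounded learning rates. We have not shown that this limit commutes with $\Gamma\to\infty$, nor with $\tau\to\infty$ beyond Eq.~(\ref{rate}), nor that $\sigma^2(\tau)$ converges. Theorem~\ref{th:gibbs} is accordingly a statement about the Langevin equation. The replica calculations, the small $\Gamma$ expansion and the nonlinear payoffs of Ref.~\cite{MC} are not treated here.

\appendix

\section{Results quoted from the literature}
\label{app:facts}

{\bf (F1)} An $n\times p$ matrix of independent uniform signs has operator norm at most $C_0(\sqrt n+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$, where $C_0$ is absolute (Ref.~\cite{Ver}, Theorem 4.4.5).

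{\bf (F2)} If two subsets of $\{\pm1\}^n$ are at Hamming distance $\Delta$, the product of their uniform probabilities is at most $e^{-\Delta^2/n}$. This is the bounded differences inequality \cite{McD}, applied to both tails of the distance from the first set.

{\bf (F3)} Let $X_i$ be independent and centered, with total variance $r^2>0$. The transport distance $W_4$ between the law of $\sum_iX_i/r$ and the standard Gaussian law is at most $C_0(\sum_i\avg{X_i^6}/r^6)^{1/4}$, where $C_0$ is absolute \cite{Bob}. On the line this distance is attained by the monotone coupling. If $|X_i|\le2$, the bound is at most $2C_0/r$. This gives Eq.~(\ref{quant}), which is trivial when $r=0$.

{\bf (F4)} Let $E$ be a smooth function on a Euclidean space, with bounded gradient and with $e^{-\beta E}$ integrable. From any starting point, the law of the solution of $d\theta=-\nabla E\,dt+\sqrt{2/\beta}\,dW$ converges in total variation to the normalized density $e^{-\beta E}$ (Ref.~\cite{RT}, Theorem 2.1).

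\section{Observables at several times}
\label{app:times}

Let $0=\tau_0\le\tau_1<\dots<\tau_n$ and $\phi=\sum_i\varphi_i(u_i(\tau_1),\dots,u_i(\tau_n))$. For $\tau_{j-1}\le\tau\le\tau_j$, define $F(\tau,z)$ by fixing the first $j-1$ arguments of $\phi$ at their values in the game, and averaging the others over the Langevin equation started from $z$ at time $\tau$.

On each interval $F$ satisfies Eq.~(\ref{back}). In Eq.~(\ref{hess}) the first term becomes a finite sum of terms $D_{\tau_l\tau}^\top MD_{\tau_{l'}\tau}$, with $M$ bounded and block diagonal. There is also one integral term for each remaining time $\tau_l$. The estimates of Sec.~\ref{sec:curv} therefore hold unchanged, uniformly in the fixed arguments.

At time $\tau_j$, passing to the next interval replaces $z$ by $u(\tau_j)$ in the $j$th argument. This changes $G$ by at most $C\sqrt N\avg{|z-u|}_g$, which has mean at most $C\eps N$. Summing over the intervals gives Eq.~(\ref{main}) for $\phi$, and the rest of the proof is the same.

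\end{document}
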